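# Counterexamples rule out a logarithmic branch-and-bound search in the nearest ancestor cover trees introduced in 2015

Claude

*Autonomous unpublished manuscript*

## Abstract

A cover tree should find a nearest neighbor among $n$ points in time $c^{O(1)}\log n$, where $c$ is the expansion constant. Elkin and Kurlin gave counterexamples to the original proof of this bound and later proved it for compressed cover trees. Their proof does not apply to the trees of Izbicki and Shelton (2015), which separate only sibling nodes.

We show that for these trees, with the standard base 2, the bound itself fails. For every $c\ge 8$ divisible by 4, we construct arbitrarily large sets of $n$ points in $\mathbb R^n$ with expansion constant at most $c$ and polynomial aspect ratio on which *every* nearest ancestor cover tree is slow. Any search that prunes by covering balls and sibling bisectors visits polynomially many nodes on average over the data points, and at least $n^{1-4/\log_2c}$. For trees built by first-fit insertion below a fixed root, a second family gives an exponent tending to $1/2$, for every insertion order.

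The exponent $1-\Theta(1/\log c)$ is optimal: every dataset of polynomial aspect ratio has a nearest ancestor tree on which best-first search attains it. We also show that the ambient dimension in our counterexamples for nearest ancestor trees has to grow.

## 1. Introduction: neighbor search and past counterexamples

Let $R$ be a set of $n\ge2$ points with a metric $d$. Write $\bar B(p,t)=\{x\in R: d(p,x)\le t\}$.

**Problem 1.1** (all nearest neighbors). For each $q\in R$, find a point of $R\setminus\{q\}$ at the least distance $\delta(q)=d(q,R\setminus\{q\})$. ■

Brute force needs $n-1$ distances per query. Tree structures aim for $O(\log n)$ when the following parameters are controlled.

**Definition 1.2** (expansion constant [9], aspect ratio). The *expansion constant* $c(R)$ is the least $c\ge2$ for which $|\bar B(p,2t)|\le c\,|\bar B(p,t)|$ holds for all $p\in R$ and $t\ge0$. The *aspect ratio* $\Delta(R)$ is the diameter of $R$ divided by its least positive distance. ■

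**Cover trees.** Beygelzimer, Kakade and Langford [1] claimed the query time $O(c(R)^{12}\log n)$. Their argument multiplied the depth of the tree by the size of a candidate set. Curtin [2, Section 5.3] noticed that this product need not bound the number of iterations.

**Past counterexamples.** Elkin and Kurlin [3, Example 3.1 and Counterexample 5.2] confirmed the gap with a tree of depth $O(\sqrt n)$ that forces $\Omega(n)$ iterations. That example uses one chosen tree and one chosen query. Its aspect ratio is exponential and its expansion constant is of order $n$, so it contradicts only a step of the proof. The same authors later proved the bound $O(c(R)^{12}\log n)$ for compressed cover trees [4, Theorem 4.9].

**Simplified cover trees.** In [1] and [4], any two nodes on a level are far apart. Izbicki and Shelton [8] require this only of siblings. Their *nearest ancestor* trees also place every point below its closest sibling, in order to accelerate queries. These trees have been studied experimentally [8, 10, 13], and [3, Section 1] lists them among the variants without new complexity results. Gu et al. [5] remarked that the weaker separation invalidates the usual analysis.

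This leaves open whether the logarithmic bound can be recovered by a better proof, insertion order or traversal. We know of no earlier lower bound that holds for all such trees on a dataset with bounded expansion constant and polynomial aspect ratio.

**Other lower bounds.** Pestov [12] proved lower bounds for metric trees when the intrinsic dimension grows with $n$. Indyk and Xu [7] built hard instances for popular graph-based indexes. In our datasets the expansion constant is fixed, so a compressed cover tree answers every query in time $O(\log n)$.

**New results.** We determine how strong counterexamples can become when only siblings are separated.

- Theorem 5.3 gives polynomial lower bounds for the average query in every nearest ancestor tree and every first-fit tree.
- Theorem 5.4 gives the bound $n^{1-\varepsilon}$ for all but $\varepsilon n$ queries in every nearest ancestor tree, with an expansion constant depending only on $\varepsilon$.
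- Theorems 6.1 and 6.2 show that, for nearest ancestor trees, the form of the exponent is optimal and the ambient dimension must grow.

The lower bounds hold for the branch-and-bound searches of Definition 2.3, which include the search in [8]. Table 1 compares the results.

*Table 1. Bounds per query for $c(R)\le c$ and polynomial aspect ratio. The lower bounds hold for the values of $c$ in Theorem 5.3 and infinitely many $n$.*

| Tree | Bound | Proof |
|---|---|---|
| any compressed cover tree | $O(c^{12}\log n)$ | [4, Theorem 4.9] |
| every nearest ancestor tree on a hard set in $\mathbb R^n$ | at least $n^{1-4/\log_2c}$ on average | Theorem 5.3(a) |
| every first-fit tree on a hard set in $\mathbb R^n$ | at least $n^{1/2-3/\log_2c}$ on average | Theorem 5.3(b) |
| a suitable nearest ancestor tree on any set | $O(c^{28}\,n^{1-1/(25\log_2c)}\log n)$ | Theorem 6.1 |
| any nearest ancestor tree with $H$ levels in $\mathbb R^N$ | $O_N(H+c)$ | Theorem 6.2 |

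## 2. Simplified cover trees introduced in 2015

**Definition 2.1** (simplified cover tree [8]). A *simplified cover tree* is a rooted tree with vertex set $R$ and levels $l:R\to\mathbb Z$ that satisfy three conditions.

(2.1a) *Level condition*: every child of $p$ has level $l(p)-1$.

(2.1b) *Covering condition*: every child of $p$ lies within distance $2^{l(p)}$ of $p$.

(2.1c) *Separation condition*: distinct siblings $p,p'$ satisfy $d(p,p')>2^{l(p)}$.

The subtree $S(p)$ consists of $p$ and its descendants. Its radius is $\operatorname{rad}(p)=\max_{x\in S(p)}d(p,x)$. ■

**Definition 2.2** (two ways of distributing points).

(2.2a) A simplified cover tree is a *nearest ancestor tree* [8] if $d(x,p)\le d(x,p')$ for all siblings $p,p'$ and all $x\in S(p)$.

(2.2b) It is a *first-fit tree* if the children of each node are ordered so that, for every node $p$ and every $x\in S(p)$, we have $d(x,p)\le2^{l(p)}$, and $d(x,p')>2^{l(p)}$ for all earlier siblings $p'$ of $p$. ■

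The basic insertion in [8] passes a new point to the first child that covers it, and appends a new child if there is none. If the initial root covers all of $R$, and hence is never replaced, every insertion order produces a first-fit tree. Nearest ancestor trees also exist on every $R$, as the proof of Theorem 6.1 shows.

**Definition 2.3** (cost of a query). Fix $q\in R$ and put $\delta=\delta(q)$. A node $p$ is *discardable* if it passes one of these tests.

(2.3a) *Ball test*: $d(q,p)-\operatorname{rad}(p)\ge\delta$.

(2.3b) *Bisector test*, for nearest ancestor trees: $d(q,p)-d(q,p')\ge2\delta$ for some sibling $p'$.

(2.3c) *Exclusion test*, for first-fit trees: $d(q,p')+\delta\le2^{l(p)}$ for some earlier sibling $p'$.

A *branch-and-bound search* descends from the root in any order and skips a subtree only if its root is discardable. A node is *unavoidable* if neither it nor any of its ancestors is discardable. Let $\operatorname{cost}(q)$ be the number of unavoidable nodes. Every branch-and-bound search visits all of them. ■

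By the triangle inequality, each test certifies that no point of $S(p)$ is closer to $q$ than $\delta$. The depth-first search in [8] uses the ball test with an upper estimate of $\delta$, which can only reduce pruning. Our model grants the exact value of $\delta$ and two further standard tests for metric trees [6, 14].

For upper bounds we use the well-known best-first order [6].

**Algorithm 2.4** (best-first search for $q$). Throughout, $\delta^*$ is the least evaluated distance from $q$ to a point other than $q$, initially $\infty$.

1. Evaluate the distance to the root and put the root in a queue. The key of a node $p$ is $d(q,p)-\operatorname{rad}(p)$.
2. While some key is less than $\delta^*$, remove a node with the least key and *open* it: evaluate the distances to its children and add them to the queue.
3. Return a point that attains $\delta^*$. ■

Call a node $p$ *near* if $d(q,p)\le2^{l(p)+2}$. Part (a) below is the packing argument of [1, Lemma 4.1].

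**Lemma 2.5.** Every simplified cover tree has the following properties.

(a) Each node has at most $c(R)^4$ children.

(b) If the root has level $\lceil\log_2\operatorname{diam}R\rceil$, there are at most $\log_2\Delta(R)+3$ levels.

(c) Algorithm 2.4 is correct, and all but at most $c(R)$ of the nodes it opens are near.

*Proof.* (a) Take a node of level $l$. The balls of radius $2^{l-2}$ around its children are disjoint. They all lie within distance $2^{l+2}$ of the child whose ball has the fewest points. Apply Definition 1.2 four times at that child.

(b) If $p$ has a child, then $2^{l(p)}$ is at least the least positive distance in $R$.

(c) While $\delta^*>\delta$, no nearest neighbor has been evaluated. The lowest evaluated ancestor of a nearest neighbor is then in the queue, with key at most $\delta$. So the loop continues until $\delta^*=\delta$, and it opens only nodes with key at most $\delta$.

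Conditions (2.1a) and (2.1b) give $\operatorname{rad}(p)<2^{l(p)+1}$. An opened node that is not near therefore satisfies
$$2^{l(p)+2}<d(q,p)<2^{l(p)+1}+\delta,$$
so $d(q,p)<2\delta$. Since $\bar B(q,t)=\{q\}$ for all $t<\delta$, there are at most $c(R)$ such nodes. □

Thus the trees have bounded degree and, with the root level in (b) and polynomial aspect ratio, logarithmic depth. We will see that these two properties do not control the search.

## 3. Challenging datasets for simplified cover trees

The idea is easiest to see with two heavy clusters, called *hubs*, each surrounded by $a$ light clusters, called *pendants*. The hubs are slightly too close to contain two siblings, so at least one hub contains none. All pendants of that hub must then contain siblings. Each point of the hub leans slightly towards one pendant, so the nearest ancestor condition divides the hub among $a$ subtrees.

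These subtrees occupy the same region, and a query in the hub must enter all of them. Their nodes are no longer siblings, so nothing separates them later. The same thing happens inside each subtree at the next scale.

**Definition 3.1** (pattern). A *pattern* consists of an alphabet $\Sigma$ of $c$ letters, a map $\pi$ that assigns a *position* to each letter, and a symmetric function $e$ with values in $\{-2,-1,1\}$ on pairs of letters with different positions. Two letters are *linked* if they have the same position or if $e<0$ on them.

A pattern also has two parameters $a$ and $\beta$. Consider a partition of $\Sigma$ in which the letters of each block share a position. A letter is *split* if its block contains at most a fraction $1/a$ of the letters with that position. The partition is *fine* if at least $\beta c$ letters are split. ■

**Example 3.2** (hub pattern, for nearest ancestor trees). Let $a,b\ge2$ be integers. The letters are the triples $(s,t,z)$ with $1\le s\le b$, $1\le t\le a$ and $0\le z<b$. The position of $(s,t,0)$ is the *pendant* $(s,t)$. For $z\ge1$, the position of $(s,t,z)$ is the *hub* $s$. On letters with different positions, set

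- $e=-2$ between $(s,t,0)$ and $(s,t,z)$, where $z\ge1$;
- $e=-1$ between $(s,t,0)$ and $(s,t',z)$, where $z\ge1$ and $t'\ne t$;
- $e=-1$ between letters of two different hubs;
- $e=1$ in all other cases.

Here $c=ab^2$, and we put $\beta=(1-1/b)^2$. Links depend only on positions: the hubs are linked to each other, and each pendant is linked to its own hub. ■

**Example 3.3** (pointer pattern, for first-fit trees). Let $a\ge4$ be even. The letters are the pairs $(s,t)$ with $1\le s,t\le a$, and $\pi(s,t)=s$. For $s\ne s'$, set $e=-1$ between $(s,t)$ and $(s',t')$ if $t=s'$ or $t'=s$, and $e=1$ otherwise. Here $c=a^2$, and we put $\beta=1/8$. ■

In both patterns, a position carries at most $c/4$ letters, no letter is linked to all letters, and the partition into singletons is fine.

**Example 3.4** (the dataset). Fix one of the two patterns and an integer $k\ge1$. Put
$$m=k+1+\lceil\log_c(4k+4)\rceil,\qquad R=\Sigma^m,\qquad n=c^m.$$
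Then
$$c^{m-k-1}\ge4k+4\qquad\text{and}\qquad c^{k+2}\le n\le(4k+4)\,c^{k+2}.\tag{1}$$

The *code* of a word $x=(x_1,\dots,x_m)$ is the sequence of $2m$ symbols
$$\pi(x_1),\dots,\pi(x_m),\;x_1,\dots,x_m.$$
Put $\lambda_i=4^{-i}$ and $\eta=\lambda_{2m}^2/(4n)$. If the codes of $x\ne y$ first differ at index $i$, define $\rho(x,y)=\lambda_i$ and
$$d(x,y)=\begin{cases}\lambda_i+\eta\,e(x_i,y_i)&\text{if }i\le m,\\ \lambda_i&\text{if }i>m.\end{cases}$$
Set $\rho(x,x)=d(x,x)=0$. Then $\rho$ is an ultrametric, and
$$|d-\rho|\le2\eta,\qquad d(x,y)\ge\lambda_{2m}>8\eta\quad\text{for }x\ne y.\tag{2}$$

For $0\le j\le2m$, a *$j$-cluster* is a class of words whose codes share their first $j$ symbols. Two facts follow from the formula for $d$.

(3.4a) For $0\le j\le m$, two words lie in the same $j$-cluster if and only if their distance is at most $\lambda_j/2=2^{-2j-1}$.

(3.4b) For $1\le j\le m$, two words $x,y$ of the same $(j-1)$-cluster satisfy $d(x,y)\le\lambda_j=2^{-2j}$ if and only if $x_j$ and $y_j$ are linked. ■

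Finite ultrametric spaces are known to embed as Euclidean simplices [11]. The next proof uses a quantitative form of this fact.

**Lemma 3.5.** The space $(R,d)$ is isometric to a subset of Euclidean $\mathbb R^n$. Moreover, $c(R)\le c$ and $\Delta(R)\le n^{4/\log_2c}$.

*Proof.* Let $E_j$ be the $n\times n$ matrix with entry 1 for two words of the same $j$-cluster and 0 otherwise. Each $E_j$ is positive semidefinite, and $E_{2m}$ is the identity matrix $I$. By telescoping,
$$\big(1-\rho(x,y)^2\big)_{x,y}=\sum_{j=0}^{2m-1}(\lambda_j^2-\lambda_{j+1}^2)E_j+\lambda_{2m}^2I.$$
Replacing $\rho$ by $d$ changes each entry by at most $2\eta$. This perturbation has operator norm at most $2n\eta<\lambda_{2m}^2$. Hence $\frac12(1-d(x,y)^2)$ is the Gram matrix of $n$ vectors in $\mathbb R^n$. Their squared distances are $d(x,y)^2$. In particular, $d$ is a metric.

Suppose that $\bar B(x,2t)\ne\{x\}$, and let $\lambda_i$ be the largest value of $\rho(x,\cdot)$ on this ball. The ball lies in the $(i-1)$-cluster of $x$. Also $t\ge\lambda_i/2-\eta>\lambda_{i+1}+2\eta$, so $\bar B(x,t)$ contains the $i$-cluster of $x$. Clusters are Cartesian products of subsets of $\Sigma$, and these two differ in at most one factor. Their sizes therefore differ by a factor of at most $c$.

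Finally, $\Delta(R)\le1/\lambda_{2m}=16^m=n^{4/\log_2c}$. □

## 4. Cover tree construction on the challenging datasets

In Sections 4 and 5, $R$ is a dataset from Example 3.4. We fix an arbitrary nearest ancestor tree on $R$ for the hub pattern, or an arbitrary first-fit tree for the pointer pattern.

**Lemma 4.1.**

(a) For $0\le j\le m$, the subtree of a node of level at most $-2j-1$ lies in one $j$-cluster. Siblings of level $-2j-1$ lie in different $j$-clusters.

(b) If $1\le j\le m$, a node $u$ has level $-2j$, and $x\in S(u)$, then the letters $x_j$ and $u_j$ are linked.

(c) The nodes of level at least $-1$ form a nonempty path from the root. We call it the *trunk*.

*Proof.* (a) Combine (3.4a) with the covering and separation conditions.

(b) By (a), $S(u)$ lies in one $(j-1)$-cluster. For a first-fit tree, apply (2.2b) and (3.4b). For the hub pattern, let $x\ne u$, and let $w$ be the child of $u$ with $x\in S(w)$. The letter $w_j$ is linked to $u_j$ by (2.1b) and (3.4b). It has the same position as $x_j$ by (a), and links in this pattern depend only on positions.

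(c) A root of level at most $-3$ contradicts (a). A root of level $-2$ contradicts (b), because no letter is linked to all letters. Two siblings of level at least $-1$ would be more than $1/2$ apart, which exceeds the diameter. □

The next lemma shows that no choice of children avoids splitting many letters.

**Lemma 4.2** (forced splitting). Let $1\le j\le m$, let $v$ be a node of level $-2j+1$, and put $U=S(v)\setminus\{v\}$. Suppose that every letter occurs as $x_j$ for at least two words $x\in U$. Then there is a fine partition of $\Sigma$ with the following property. For each block $A$, the node $v$ has a child $u_A$, which has a child $v_A$, such that
$$S(v_A)=\{x\in U:x_j\in A\}\setminus\{u_A\}.$$

*Proof.* Call the children of $v$ *sites*. By the letter or position of a word, we mean its $j$-th one. The set $U$ lies in one $(j-1)$-cluster. By (2.1c) and (3.4b), the letters of different sites are not linked.

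We show for each pattern that the site whose subtree contains $x\in U$ depends only on $x_j$. Denote this site by $f(x_j)$. The blocks will be the classes of letters on which both $\pi$ and $f$ agree.

*Hub pattern.* Suppose that some site has the hub position $s$. Then no site has a pendant position $(s,t)$. This site is the unique nearest site to every word with a letter $(s,t,z)$. Indeed, for $z\ge1$ it is the only site in the word's $j$-cluster, and for $z=0$ it is the only site with a linked letter.

Now suppose that no site has the hub position $s$. Each letter $(s,t,0)$ occurs in $U$, so Lemma 4.1(b) forces a site at every pendant $(s,t)$. This site is the unique nearest site to every word with a letter $(s,t,z)$. For $z=0$, it is the only site in the word's $j$-cluster. For $z\ge1$, that cluster contains no site, and only this site gives $e=-2$.

By (2.2a), the map $f$ is well defined. A hub without a site is divided into $a$ equal blocks. At most one hub has a site, because all hubs are linked. So at least $(b-1)\cdot a(b-1)=\beta c$ letters are split.

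*Pointer pattern.* Let the sites have the letters $(s_1,t_1),(s_2,t_2),\dots$ in their given order. The positions $s_i$ are distinct. By (2.2b) and (3.4b), $f$ sends each letter to the first site linked to it.

Every letter $(s,s)$ is linked to some site, which requires $s\in\{s_i,t_i\}$ for some $i$. So there are at least $a/2$ sites. Take $i\le a/2$ and $s\notin\{s_1,t_1,\dots,s_i,t_i\}$. For $h\le i$, the letter $(s,t)$ is linked to the $h$-th site exactly when $t=s_h$. Hence $\{(s,s_i)\}$ is a block. The number of split letters is at least
$$\sum_{i=1}^{a/2}(a-2i)=\frac{a^2}4-\frac a2\ge\frac{a^2}8=\beta c.$$

*The grandchildren.* For a block $A$, let $u_A$ be the value of $f$ on $A$. The set $\{x\in U:x_j\in A\}$ is the intersection of $S(u_A)$ with one $j$-cluster, and it has at least two points. By Lemma 4.1(a), the subtrees of the children of $u_A$ are exactly the nonempty intersections of $S(u_A)\setminus\{u_A\}$ with $j$-clusters. One of these children is $v_A$. □

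## 5. Nearest neighbor search

We first show that a query cannot discard a subtree that spreads across the query's own cluster.

**Lemma 5.1.** Let $0\le j<m$ and let $K$ be a $j$-cluster. Let $v\in K$ be a node of level at least $-2j-1$. Suppose that $S(v)$ contains points $y,y'\in K$ from different $(j+1)$-clusters. Then $v$ is unavoidable for every query $q\in K$.

*Proof.* Let $p$ be $v$ or an ancestor of $v$. We use (2) and the fact that $\rho(\cdot,w)$ is constant on $K$ for each $w\notin K$.

*Ball test.* If $p\notin K$, then $\rho(q,p)=\rho(y,p)$. If $p\in K$, then
$$\rho(q,p)\le\lambda_{j+1}=\rho(y,y')\le\max\{\rho(y,p),\rho(y',p)\}.$$
In both cases $d(q,p)\le\operatorname{rad}(p)+4\eta$, so (2.3a) fails.

*Bisector test.* Let $p'$ be a sibling of $p$ in a nearest ancestor tree, so that $d(v,p)\le d(v,p')$. If $p'\in K$, then (3.4a) gives $p\in K$ and $d(p,p')\le2^{-2j-1}\le2^{l(p)}$. This contradicts separation, so $p'\notin K$. If $p\in K$, then $d(q,p)<d(q,p')$. Otherwise
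$$d(q,p)\le d(v,p)+4\eta\le d(v,p')+4\eta\le d(q,p')+8\eta.$$
So (2.3b) fails.

*Exclusion test.* An earlier sibling $p'$ in a first-fit tree satisfies $d(v,p')>2^{l(p)}\ge2^{-2j-1}$. Hence $p'\notin K$ and $d(q,p')>2^{l(p)}-4\eta$. So (2.3c) fails. □

We now iterate Lemma 4.2. A very high root creates a long trunk, which removes points from the lower part of the tree, so we keep track of its size. Let $\tau$ be the number of nodes in the trunk, and put $g=1+\beta(a-1)$.

**Lemma 5.2.**

(a) Every $q\in R$ has $\operatorname{cost}(q)\ge\min\{\tau,n/2\}$.

(b) There are a set $L\subseteq R$ with $|L|\le2c\tau$ and a function $\sigma:R\to\{0,\dots,k\}$ with the following properties. A uniformly random $x\in R$ satisfies $\mathbb E\,\sigma(x)\ge\beta k$ and $\mathbb E\,a^{\sigma(x)}\ge g^k$. For every $k$-cluster $K$ and every $q\in K$,
$$\operatorname{cost}(q)\ge\frac1{|K|}\sum_{x\in K\setminus L}a^{\sigma(x)}.\tag{3}$$

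*Proof.* (a) Each of the first $\min\{\tau,\lceil n/2\rceil\}$ nodes of the trunk has at least $n/2$ points in its subtree. A 1-cluster has at most $n/4$ points. Apply Lemma 5.1 with $j=0$.

(b) *Pieces.* For $j=0,\dots,k$, we partition $R$ into *pieces of rank $j$* of the form
$$P=A_1\times\dots\times A_j\times\Sigma^{m-j}.$$
The only piece of rank 0 is $R$. Each piece $P$ of rank $j<k$ will receive a fine partition of $\Sigma$. Its blocks $A$ define the pieces $P_A=\{x\in P:x_{j+1}\in A\}$ of rank $j+1$.

A piece $P$ is *damaged* if at least $|P|/(2c)$ of its points belong to the trunk. It is *intact* if neither it nor any piece of lower rank containing it is damaged. Let $L$ be the union of the damaged pieces. The maximal damaged pieces are disjoint, so $|L|\le2c\tau$.

Let $\operatorname{Path}(v)$ be the set of nodes from the root to $v$, inclusive. To each intact piece $P$ of rank $j$ we attach a node $v=v(P)\in P$ of level $-2j-1$ such that
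$$S(v)\setminus\{v\}=P\setminus\operatorname{Path}(v).\tag{4}$$
If $R$ is intact, the trunk is not the whole tree, so its last node has level $-1$. This node is $v(R)$.

Suppose that $P$ is intact of rank $j\le k$ and that (4) holds. Each letter occurs as $x_{j+1}$ in exactly $|P|/c$ words of $P$. Fewer than $|P|/(2c)$ of these words lie in the trunk, and $\operatorname{Path}(v)$ has $2j$ further nodes. By (1), the letter occurs as $x_{j+1}$ in at least
$$\frac{|P|}{2c}-2j\ge\frac{c^{m-k-1}}2-2k\ge2\tag{5}$$
words of $S(v)\setminus\{v\}$.

If $j<k$, apply Lemma 4.2 with $j+1$ in place of $j$, and give the resulting partition to $P$. Each node $v_A$ belongs to $P_A$ and satisfies (4) for $P_A$. Pieces that are not intact receive the partition into singletons. This completes the construction.

*Expectations.* Let $\sigma(x)$ count the indices $j<k$ for which $x_{j+1}$ is split in the partition given to the rank-$j$ piece containing $x$. Conditionally on that piece, the earlier splitting events are determined and $x_{j+1}$ is uniform in $\Sigma$. So the next split has conditional probability at least $\beta$. Both expectation bounds follow by successive conditioning.

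*Counting nodes.* The pieces of rank $k$ refine the $k$-clusters. Let $P\subseteq K$ be an intact piece of rank $k$. By (5) and Lemma 5.1, the node $v(P)$ is unavoidable for all $q\in K$. Different pieces give different nodes, because $v(P)\in P$.

These intact pieces partition $K\setminus L$. Each split reduces one factor of the product by a factor of at least $a$, so the piece containing $x$ has at most $a^{-\sigma(x)}|K|$ points. Summing the reciprocal of the piece size over $x\in K\setminus L$ counts the pieces and proves (3). □

**Theorem 5.3** (counterexamples for all trees). In each case below, there are arbitrarily large $n$ and sets $R\subset\mathbb R^n$ of $n$ points with $c(R)\le c$ and $\Delta(R)\le n^{4/\log_2c}$ such that every tree of the stated type on $R$ satisfies
$$\frac1n\sum_{q\in R}\operatorname{cost}(q)=\Omega_c\big((n/\log n)^\theta\big).$$

(a) For nearest ancestor trees, let $c\ge8$ be divisible by 4. Then
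$$\theta=\log_c\frac{c+12}{16}>\max\Big\{0,\;1-\frac4{\log_2c}\Big\}.$$

(b) For first-fit trees, let $c\ge16$ be the square of an even integer. Then
$$\theta=\log_c\frac{\sqrt c+7}8>\max\Big\{0,\;\frac12-\frac3{\log_2c}\Big\}.$$

*Proof.* For (a), use the hub pattern with $b=2$ and $a=c/4$. For (b), use the pointer pattern with $a=\sqrt c$. In both cases $g=c^\theta$, and Lemma 3.5 gives the geometric claims.

By (1), we have $g^k\le c^k\le n/2$. If $\tau\ge g^k$, Lemma 5.2(a) shows that every query costs at least $g^k$. If $\tau<g^k$, we average (3) over $q$ and use $n\ge c^{k+2}$:
$$\frac1n\sum_{q\in R}\operatorname{cost}(q)\ge\frac1n\sum_{x\notin L}a^{\sigma(x)}\ge g^k-\frac{2c\tau a^k}n\ge g^k\Big(1-\frac2c\Big)\ge\frac{g^k}2.$$
Finally, $g^k=(c^k)^\theta$, and (1) gives $c^k=\Omega_c(n/\log n)$. □

The inequalities for $\theta$ are strict, so the lower bounds in Table 1 hold for all sufficiently large datasets in these families. Already for $c=8$, the average cost in (a) eventually exceeds $n^{0.1}$.

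An average could be driven by a few expensive queries. Using more hubs makes almost all queries expensive.

**Theorem 5.4** (almost all queries). For every $\varepsilon\in(0,1)$, there is a constant $c$ with the following property. There are arbitrarily large $n$ and sets $R\subset\mathbb R^n$ of $n$ points with $c(R)\le c$ and $\Delta(R)\le n$ such that, in every nearest ancestor tree on $R$, at least $(1-\varepsilon)n$ queries have cost at least $n^{1-\varepsilon}$.

*Proof.* Use the hub pattern with $b\ge32/\varepsilon^2$, so that $1-\beta\le\varepsilon^2/16$. Choose $a$ so large that $c=ab^2$ satisfies $a\ge c^{1-\varepsilon/4}$. Lemma 3.5 gives the geometric claims.

If $\tau\ge\varepsilon n/(8c)$, Lemma 5.2(a) proves the result for large $n$. Otherwise $|L|\le\varepsilon n/4$. Since $\mathbb E(k-\sigma)\le\varepsilon^2k/16$, Markov's inequality shows that at most $\varepsilon n/4$ points have $\sigma(x)<(1-\varepsilon/4)k$. Call these points and the points of $L$ *bad*.

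There are at most $\varepsilon n/2$ bad points. So the $k$-clusters in which more than half of the points are bad contain at most $\varepsilon n$ points in total. For $q$ in any other $k$-cluster, (3) gives
$$\operatorname{cost}(q)\ge\tfrac12a^{(1-\varepsilon/4)k}\ge\tfrac12c^{(1-\varepsilon/2)k}.$$
By (1), this is at least $n^{1-\varepsilon}$ for large $k$. □

## 6. Limits of counterexamples for nearest ancestor trees

The hub pattern needs at least two hubs, because a tree can protect a single dominant cluster by placing a child inside it. This observation gives a matching upper bound in every metric space.

**Theorem 6.1** (a matching upper bound). Let $R$ be any metric space with $n\ge2$ points. Put $c=c(R)$ and $\alpha=1-1/(24\log_2c+1)$. There is a nearest ancestor tree on $R$ for which Algorithm 2.4 evaluates
$$O\big(c^{28}\,n^\alpha\log(2\Delta(R))\big)$$
distances for every $q\in R$.

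*Proof.* *The tree.* Choose any root, give it the level $\lceil\log_2\operatorname{diam}R\rceil$, and assign all other points to it. Suppose that a node $p$ of level $l$ has been assigned a nonempty set $U\subseteq\bar B(p,2^l)$.

Choose $p_1\in U$ to maximize $|U\cap\bar B(p_1,2^{l-3})|$. Extend $\{p_1\}$ to a maximal subset of $U$ with all distances greater than $2^{l-1}$. These points become the children of $p$. Assign every other point of $U$ to a nearest child, which lies within distance $2^{l-1}$ by maximality. Recursion produces a nearest ancestor tree with $\operatorname{rad}(p)\le2^{l(p)}$ for all $p$.

*Counting near nodes.* Fix $q$ and put $M=c^{24}$, so that $M^{1-\alpha}=2^\alpha$. For a node $p$, let $t(p)$ be the number of near nodes in $S(p)$, let $h(p)$ be the number of levels in $S(p)$, and put
$$\mu(p)=|S(p)\cap\bar B(q,2^{l(p)+2})|.$$
We prove by induction on $h(p)$ that
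$$t(p)\le M\,h(p)\,\mu(p)^\alpha.\tag{6}$$

Since $t(p)\le\mu(p)$, the claim holds if $p$ is a leaf or $\mu(p)=0$. Otherwise put $l=l(p)$, $U=S(p)\setminus\{p\}$ and $W=U\cap\bar B(q,2^{l-4})$. By Lemma 2.5(a), the top six levels of $S(p)$ together contain at most $M$ nodes, and so does the level $l-6$. Every near node of $S(p)$ below the top six levels belongs to $W$.

*Case 1: $|W|\le\mu(p)/2$.* The nodes $u\in S(p)$ of level $l-6$ satisfy $\sum_u\mu(u)\le|W|$. By concavity,
$$\sum_u\mu(u)^\alpha\le M^{1-\alpha}\big(\mu(p)/2\big)^\alpha=\mu(p)^\alpha.$$
Hence $t(p)\le M+M(h(p)-1)\mu(p)^\alpha$, which implies (6).

*Case 2: $|W|>\mu(p)/2$.* The set $W$ is nonempty and $S(p)$ has diameter at most $2^{l+1}$. Thus $S(p)\subseteq\bar B(q,2^{l+2})$, so $W$ contains more than half of $U$.

The diameter of $W$ is at most $2^{l-3}$. By the choice of $p_1$, the ball $\bar B(p_1,2^{l-3})$ also contains more than half of $U$, so it meets $W$. Therefore $W\subseteq\bar B(p_1,2^{l-2})$. By separation, $p_1$ is the unique nearest child to every point of $W$, so $W\subseteq S(p_1)$. Now $t(p)\le M+t(p_1)$ and $\mu(p_1)\le\mu(p)$ imply (6).

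Apply (6) to the root. By Lemma 2.5, the algorithm opens at most $c+M(\log_2\Delta(R)+3)n^\alpha$ nodes and evaluates at most $c^4$ distances at each. □

Consider datasets with $c(R)\le c$ and $\Delta(R)\le n^2$, where $c\ge8$ is fixed and divisible by 4. By Theorems 5.3(a) and 6.1, the best nearest ancestor tree on the worst dataset has a query exponent between
$$1-\frac4{\log_2c}\qquad\text{and}\qquad1-\frac1{25\log_2c}.$$
This holds both for the average query and for the worst query.

Our datasets have a fixed expansion constant but a growing ambient dimension. The final theorem shows that some growth is necessary.

**Theorem 6.2** (fixed Euclidean dimension). For each $N$, there is a constant $C_N$ with the following property. On any nearest ancestor tree with $H$ levels on a set $R\subset\mathbb R^N$, Algorithm 2.4 evaluates at most $C_N(H+c(R))$ distances for every $q\in R$.

*Proof.* Comparing volumes shows that a node has at most $5^N$ children. By Lemma 2.5(c), it suffices to bound the number of near nodes on one level $l_0$ in terms of $N$.

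Let $Z$ be the set of these nodes. Place the origin at $q$ and put $r=2^{l_0+2}$, so that all points of $Z$ have norm at most $r$. Mark the nodes of $Z$ and their ancestors. A marked node of level $l$ has norm at most $2^{l+1}+r$.

Follow the path from the root to some $z\in Z$. Let $p_1,p_2,\dots$ be those nodes of the path, from the top down, that have level at least $l_0+12$ and a marked sibling. Choose such a sibling $p_i'$ for each $p_i$, and put $l_i=l(p_i)$. Then $2^{l_i}\ge1024r$.

Write the bisector of $p_i$ and $p_i'$ as $\langle y,\nu_i\rangle=\kappa_i$, where $\nu_i=(p_i'-p_i)/\|p_i'-p_i\|$. By (2.2a), we have $\langle y,\nu_i\rangle\le\kappa_i$ on $S(p_i)$ and $\langle y,\nu_i\rangle\ge\kappa_i$ on $S(p_i')$. Both subtrees meet $Z$, so $|\kappa_i|\le r$. Separation gives
$$\langle p_i',\nu_i\rangle=\kappa_i+\tfrac12\|p_i'-p_i\|>2^{l_i-1}-r.$$
Hence $\|p_i'\|>511r$, and the unit vector $w_i=p_i'/\|p_i'\|$ satisfies $\langle w_i,\nu_i\rangle>511/2049$.

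For $j>i$, the node $p_j'$ lies in $S(p_i)$, so $\langle w_j,\nu_i\rangle\le r/\|p_j'\|<1/511$. The unit vectors $w_i$ are therefore more than $1/5$ apart. By volume, there are at most $11^N$ of them.

Counting also the twelve levels $l_0,\dots,l_0+11$, every path in the marked tree branches at most $11^N+12$ times. Thus $|Z|\le5^{N(11^N+12)}$. □

## 7. Conclusions and further work

The counterexample to the search analysis in [3] exposed a gap that could be repaired [4]. Theorems 5.3 and 5.4 show that the repaired bound does not extend to branch-and-bound search in nearest ancestor trees. On Euclidean datasets with a fixed expansion constant and polynomial aspect ratio, solving Problem 1.1 query by query can require $n^{2-\varepsilon}$ node visits, whichever tree and traversal are chosen. Compressed cover trees solve the same instances in time $O(n\log n)$. Theorem 6.1 shows that no counterexample of polynomial aspect ratio that applies to all nearest ancestor trees can improve the exponent $1-\Theta(1/\log c)$ beyond its hidden constant.

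Our datasets are tuned to the thresholds $2^l$ and rely on nearly equal distances. They do not conflict with the good experimental performance reported in [8]. Three questions remain open.

- How slowly can the ambient dimension grow in Theorem 5.3(a)? Theorem 6.2 excludes a fixed dimension, while our construction uses dimension $n$.
- What is the optimal exponent for first-fit trees with the best insertion order? Theorem 5.3(b) gives a lower bound tending to $1/2$, and we have no matching upper bound.
- Does a random perturbation of the data, comparable to the nearest neighbor distances, restore a polylogarithmic search?

## References

[1] A. Beygelzimer, S. Kakade, J. Langford. Cover trees for nearest neighbor. *ICML*, 2006.

[2] R. R. Curtin. *Improving dual-tree algorithms*. PhD thesis, Georgia Institute of Technology, 2015.

[3] Y. Elkin, V. Kurlin. Counterexamples expose gaps in the proof of time complexity for cover trees introduced in 2006. arXiv:2208.09447, 2022.

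[4] Y. Elkin, V. Kurlin. A new near-linear time algorithm for $k$-nearest neighbor search using a compressed cover tree. *ICML*, 2023. arXiv:2111.15478.

[5] Y. Gu, Z. Napier, Y. Sun, L. Wang. Parallel cover trees and their applications. *SPAA*, 2022.

[6] G. R. Hjaltason, H. Samet. Index-driven similarity search in metric spaces. *ACM Transactions on Database Systems* 28, 2003.

[7] P. Indyk, H. Xu. Worst-case performance of popular approximate nearest neighbor search implementations: guarantees and limitations. *NeurIPS*, 2023.

[8] M. Izbicki, C. R. Shelton. Faster cover trees. *ICML*, 2015.

[9] D. R. Karger, M. Ruhl. Finding nearest neighbors in growth-restricted metrics. *STOC*, 2002.

[10] A. Khanna, E. Raff. KNN implementation details can dramatically change performance: an example from cover trees. arXiv:2610.16940, 2026.

[11] A. Yu. Lemin. Isometric embedding of isosceles (non-Archimedean) spaces in Euclidean spaces. *Soviet Mathematics Doklady* 32, 1985.

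[12] V. Pestov. Lower bounds on performance of metric tree indexing schemes for exact similarity search in high dimensions. arXiv:0812.0146, 2008.

[13] E. Raff, C. Nicholas. Toward metric indexes for incremental insertion and querying. arXiv:1801.05055, 2018.

[14] J. K. Uhlmann. Satisfying general proximity/similarity queries with metric trees. *Information Processing Letters* 40, 1991.
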